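# The rate of convergence of the blockwise bootstrap for empirical processes with strongly mixing observations

Claude

*Autonomous unpublished manuscript*

*For a stationary sequence in $\mathbb R^d$ whose strong mixing coefficients are $O(j^{-a})$ with $a>1$, we bound the Prokhorov distance, in the supremum norm, between the blockwise bootstrapped empirical process and its Gaussian limit. Almost surely, for large $n$ and all block lengths $\ell\le n/2$, this distance is at most*
$$\ell^{-\min(1,a-1)/2}+(\ell/n)^{1/2}+n^{-(a-1)/(2a+2)}$$
*up to logarithmic factors. For each $a$ we construct one real sequence for which, at every block length, the bound is attained up to such factors with probability at least $1/2$.*

## 1. Introduction

Resampling single observations destroys serial dependence. The blockwise bootstrap of Künsch (1989) and Liu and Singh (1992) retains it by drawing blocks of $\ell$ consecutive observations from the sample of size $n$. Many statistics are functionals of the empirical distribution function. A basic question is therefore how well this scheme reproduces the empirical process $Z_n$ and its Gaussian limit $Z$.

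Naik-Nimbalkar and Rajarshi (1994) considered real observations with a continuous distribution and with $\sum(j+1)^7\alpha(j)^{1/2-\tau}<\infty$, which forces $\alpha(j)=O(j^{-16})$. For block lengths of order $n^{1/2-\varepsilon}$ they proved conditional weak convergence of the bootstrap process to $Z$, in probability if $0<\varepsilon<\frac12$ and almost surely if $\frac14<\varepsilon<\frac12$. Bühlmann (1994) obtained almost-sure convergence for vector observations and all $0<\varepsilon<\frac12$. Peligrad (1998) reached every polynomial mixing rate of order $a>1$, for real observations and block lengths below $n^{1/3}$. Radulović (1996) treated classes of functions under absolute regularity. For the convergence of $Z_n$ itself, see Rio (2017) and Dedecker, Kroll, Merlevède and Wendler (2026).

These bootstrap theorems give no rate, so they do not distinguish good block lengths from bad ones. Rates are known for smooth functions of means [Hall, Horowitz and Jing (1995), Götze and Künsch (1996)], for a quantile [Kuffner, Lee and Young (2017)] and for maxima of high-dimensional means [Zhang and Cheng (2014)]. At the level of the whole process, the closest result we know concerns $Z_n$ rather than the bootstrap. Dedecker, Merlevède and Rio (2014) couple it with a Gaussian process at the rate $n^{-(a-1)/(2a+2)}$, up to logarithms, under absolute regularity of order $1<a\le2$.

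Here we find the worst-case rate for the bootstrap process, up to logarithms, for every strong mixing order $a>1$ and every block length $\ell\le n/2$. The upper bound holds almost surely, in any dimension and for any marginal distribution. It is simultaneous in $\ell$, so the block length may depend on the data. It implies both main theorems of Naik-Nimbalkar and Rajarshi. The choice $\ell\asymp\sqrt n$, which lies just outside their range, gives the best worst-case rate for all $a$ at once.

Our Gaussian approximation follows the one-summand-at-a-time scheme of Zhai (2018), who works with the Euclidean norm. Related couplings are given by Mies and Steland (2023) and Cattaneo, Masini and Underwood (2026). We combine this scheme with the interpolation of densities of Dacorogna and Moser (1990), with Hermite expansions as in Bonis (2020), and with the dyadic factorization of orthants familiar from discrepancy theory [Matoušek, Nikolov and Talwar (2020)]. The step specific to the bootstrap is Theorem 3.1. It shows that estimating the covariance from the blocks costs only the order of the estimation error, whereas a general comparison of Gaussian laws gives the square root of that order.

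Section 2 contains the statements. Section 3 develops the finite-dimensional tools and ends with Theorem 3.1. The main results are proved in Section 4.

## 2. Assumptions and main results

Let $\{X_i,\ i\in\mathbb Z\}$ be a strictly stationary sequence in $\mathbb R^d$ with marginal distribution function $F$. Put $\mathcal F_j=\sigma(X_i,\ i\le j)$. For $j\ge1$, let $\alpha(j)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal F_0$ and $E'\in\sigma(X_i,\ i\ge j)$, and let $\alpha(0)=1$. We assume that, for some $A<\infty$ and $a>1$,
$$\alpha(j)\le Aj^{-a},\qquad j\ge1. \tag{2.1}$$

Inequalities between points of $\mathbb R^d$ are coordinatewise. Let
$$Z_n(t)=n^{-1/2}\sum_{i=1}^n\{I[X_i\le t]-F(t)\}.$$
Let $G_m$ be the centered Gaussian process with the covariance of $Z_m$, and let $Z=G_\infty$ be the one with the limiting covariance. Section 4 provides tight, right-continuous versions of these processes.

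For $1\le\ell\le n/2$, put $N=n-\ell+1$ and $k=\lfloor n/\ell\rfloor$. Let $H_j$ be the empirical distribution function of $X_{j+1},\dots,X_{j+\ell}$. With $J_1,\dots,J_k$ i.i.d. uniform on $\{0,\dots,N-1\}$ and independent of the data, the bootstrap process is
$$Z^*_{n,\ell}=\sqrt{k\ell}\,\Big(k^{-1}\sum_{i=1}^kH_{J_i}-N^{-1}\sum_{j=0}^{N-1}H_j\Big).$$
We write $P^*$ and $E^*$ for probability and expectation given the data.

Let $\|\cdot\|$ be the supremum norm. For processes $\xi,\eta$ with bounded right-continuous paths, define
$$\pi(\xi,\eta)=\inf\{\varepsilon: P[\|\xi'-\eta'\|>\varepsilon]\le\varepsilon\},\qquad \mathcal W_p(\xi,\eta)=\inf\,(E\|\xi'-\eta'\|^p)^{1/p},$$
where the infima extend over all couplings $(\xi',\eta')$ of the two laws. Paths are determined by their values at rational points, so couplings can be glued and the triangle inequality holds. By Markov's inequality,
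$$\pi\le e\,\mathcal W_p+e^{-p}. \tag{2.2}$$
The law of $Z^*_{n,\ell}$ is always taken conditionally on the data, and that of $Z_n$ unconditionally. By Strassen's theorem, $\pi(Z^*_{n,\ell},Z)$ is the Prokhorov distance, which metrizes conditional weak convergence.

Finally, put
$$\gamma=\frac{\min(1,a-1)}2,\qquad \theta=\frac{a-1}{2(a+1)},\qquad r_{n,\ell}=\ell^{-\gamma}+\sqrt{\ell/n}+n^{-\theta}.$$

**THEOREM 2.1.** *Assume (2.1). There is a constant $C=C(a,A,d)$ such that, almost surely, the following hold for all sufficiently large $n$ and all $1\le\ell\le n/2$:*

(a) $\pi(Z^*_{n,\ell},Z)+\mathcal W_1(Z^*_{n,\ell},Z)\le C\ell^{-\gamma}(\log3\ell)^{d+1}+C(\log n)^{d+5}\big(\sqrt{\ell/n}+n^{-\theta}\big)$;

(b) $\mathcal W_1(Z^*_{n,\ell},Z_n)\le C(\log n)^{d+5}\,r_{n,\ell}$.

Part (a) has the following immediate consequence.

**COROLLARY 2.1.** *Assume (2.1). Let $\ell_n$ be block lengths, possibly depending on the data, such that $\ell_n\to\infty$ and $\ell_n(\log n)^{2d+10}/n\to0$ almost surely. Then, almost surely, $Z^*_{n,\ell_n}\Rightarrow Z$ conditionally on the data.*

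The next theorem shows that only the logarithms in part (a) can be improved.

**THEOREM 2.2.** *For every $a>1$ there are constants $c>0$ and $n_0$, and a real stationary sequence with continuous $F$ satisfying (2.1), with the following property. For each $n\ge n_0$ and each $1\le\ell\le n/2$, with probability at least $1/2$,*
$$\min\{\pi(Z^*_{n,\ell},Z),\mathcal W_1(Z^*_{n,\ell},Z)\}\ge c\Big(\ell^{-\gamma}+\sqrt{\frac{\ell}{n\log n}}+n^{-\theta}\Big).$$

The minimum of $r_{n,\ell}$ over $\ell$ has order $n^{-\min(1/4,\theta)}$, and this order is reached at $\ell\asymp\sqrt n$. It equals $n^{-1/4}$ for $a\ge3$.

The bias term becomes smaller when the variances of block sums converge in relative terms. For a bounded Borel function $f$, let $\sigma_m^2(f)=m^{-1}\operatorname{Var}\sum_{i=1}^mf(X_i)$, with limit $\sigma^2_\infty(f)$.

**THEOREM 2.3.** *Assume (2.1) and that, for some $A'<\infty$, all $m$ and all bounded Borel $f$,*
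$$|\sigma_m^2(f)-\sigma_\infty^2(f)|\le A'\sigma_\infty^2(f)/m. \tag{2.3}$$
*Then Theorem 2.1(a) holds with $\ell^{-1}$ in place of $\ell^{-\gamma}$, and with $C$ depending also on $A'$. In particular, if $a\ge5$ and $\ell\asymp n^{1/3}$, both distances are $O(n^{-1/3}(\log n)^{d+5})$ almost surely.*

Remark 4.1 verifies these assumptions for a class of Markov chains.

## 3. Preliminaries

The letters $C$ and $c$ stand for positive constants that depend at most on $a$, $A$ and $d$, and "large" means larger than such a constant. Vectors lie in a finite-dimensional Euclidean space $\mathbb H$, and no constant depends on its dimension. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $x^{\otimes2}=xx^T$, and $\|Y\|_p=(E|Y|^p)^{1/p}$. The centered normal law with covariance $\Sigma$ is $\mathcal N(\Sigma)$. A centered Gaussian vector satisfies $\|Y\|_r\le\sqrt r\|Y\|_2$ for $r\ge2$.

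We first collect four known results.

**LEMMA 3.1.** *Let $p\ge2$.*

(a) *If $\eta$ is a function of $(X_i,\ i\ge j)$ with values in a Euclidean space and $|\eta|\le b$, then $E|E(\eta\mid\mathcal F_0)-E\eta|\le Cb\,\alpha(j)$.*

(b) *Let $D_i$ be martingale differences in $\mathbb H$ with $|D_i|\le b$, and let $Q$ be the sum of the conditional expectations of $|D_i|^2$ given the past. Then $\|I[Q\le v]\sum D_i\|_p\le C(pb+\sqrt{pv})$.*

(c) *Let $\mu_t$, $0\le t\le1$, be a weakly continuous family of probability measures on $\mathbb H$. Let $v_t(x)$ be a Borel vector field with $\int_0^1\!\int|v_t|^p\,d\mu_t\,dt<\infty$ such that $\frac d{dt}\int f\,d\mu_t=\int\langle\nabla f,v_t\rangle\,d\mu_t$ for all smooth, compactly supported $f$. Then there is a process $x_t$ with absolutely continuous paths such that $x_t$ has law $\mu_t$ and $\dot x_t=v_t(x_t)$ almost everywhere.*

(d) *Let $g$ be standard normal in $\mathbb H$. There are linear maps $I_m$ from symmetric $m$-tensors to polynomials in $g$ such that*
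$$e^{\langle z,g\rangle-|z|^2/2}=\sum_{m\ge0}\frac{I_m(z^{\otimes m})}{m!},\qquad \|I_m(M)\|_p\le p^{m/2}\sqrt{m!}\,|M|.$$

PROOF. Lemma 2.2 of Dehling and Philipp (1982) gives $|E\langle\zeta,\eta-E\eta\rangle|\le Cb\,\alpha(j)$ for $\mathcal F_0$-measurable $\zeta$ with $|\zeta|\le1$. Taking for $\zeta$ the direction of $E(\eta\mid\mathcal F_0)-E\eta$ yields (a). Part (b) is Theorem 4.1 of Pinelis (1994), applied to the martingale stopped just before its predictable variation exceeds $v$. Part (c) is Theorem 8.2.1 of Ambrosio, Gigli and Savaré (2008). Part (d) is the Hermite expansion together with hypercontractivity [Janson (1997), Chapters 3 and 5]. □

Fix $p\ge2$ and a set $\mathcal U$ of at most $e^p$ vectors in the unit ball of $\mathbb H$. For random vectors, $\mathcal W_p$ and $\mathcal W_1$ will refer to the seminorm $[x]=\max_{u\in\mathcal U}|\langle u,x\rangle|$. For any random variables $Y_u$,
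$$\big\|\max_{u\in\mathcal U}|Y_u|\big\|_p\le e\max_{u\in\mathcal U}\|Y_u\|_p. \tag{3.1}$$
In particular, adding an independent $\mathcal N(\sigma^2I)$ vector moves a law by at most $e\sqrt p\,\sigma$ in $\mathcal W_p$.

For a positive definite matrix $V$ and $s\ge0$, put $P_s=\exp(-sV^{-1})$ and let $\omega(s)$ be the largest eigenvalue of $V^{-1/2}P_s$. The vectors $w_{s,u}=V^{-1}P_su/\omega(s)$, $u\in\mathcal U$, satisfy $w_{s,u}^TVw_{s,u}\le1$.

Call $V$ *$\sigma$-regular* if its eigenvalues lie in $[\sigma^2,e^p\sigma^2]$. In that case
$$\omega(s)\le1/\sigma,\qquad\int_0^\infty\omega(s)^2\,ds\le p. \tag{3.2}$$
Indeed, $\omega(s)^2$ is the maximum of $v^{-1}e^{-2s/v}$ over the eigenvalues $v$. It is always at most $\min\{\sigma^{-2},(2es)^{-1}\}$, and it is at most $v_1^{-1}e^{-2s/v_1}$ when $2s\ge v_1=e^p\sigma^2$.

**LEMMA 3.2.** *Let $V$ and $V+\Delta$ be positive definite, and let $\Sigma$ and $\Sigma'$ be nonnegative definite. Then:*

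(a) $\mathcal W_p(\mathcal N(V),\mathcal N(V+\Delta))\le C\sqrt p\,\max_{u\in\mathcal U}|V^{-1/2}\Delta u|$;

(b) $\mathcal W_p(\mathcal N(V),\mathcal N(V+\Delta))\le C\sqrt p\,\max_{u\in\mathcal U}\int_0^\infty\omega(s)^2|\Delta w_{s,u}|\,ds$;

(c) $\mathcal W_p(\mathcal N(\Sigma),\mathcal N(\Sigma'))\le C\sqrt{p\,|\Sigma-\Sigma'|}$.

PROOF. Let $R$ be any matrix with $R+R^T=\Delta$, and put $V_t=V+t\Delta$. Solve $\dot x_t=RV_t^{-1}x_t$ with $x_0\sim\mathcal N(V)$. The covariance of $x_t$ and the matrix $V_t$ both solve the linear equation $\dot K_t=RV_t^{-1}K_t+K_tV_t^{-1}R^T$ with $K_0=V$. Hence $x_t\sim\mathcal N(V_t)$.

Since $V_t\succeq(1-t)V$, the variance of $\langle u,\dot x_t\rangle$ is
$$u^TRV_t^{-1}R^Tu\le|V^{-1/2}R^Tu|^2/(1-t).$$
Applying (3.1) and integrating over $t$ gives
$$\mathcal W_p(\mathcal N(V),\mathcal N(V+\Delta))\le2e\sqrt p\,\max_u|V^{-1/2}R^Tu|.$$

The choice $R=\Delta/2$ proves (a). For (b), take $R=\int_0^\infty V^{-1}P_s\Delta P_s\,ds$. Then $R+R^T=-\int_0^\infty\frac d{ds}(P_s\Delta P_s)\,ds=\Delta$, and
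$$V^{-1/2}R^Tu=\int_0^\infty\omega(s)V^{-1/2}P_s\Delta w_{s,u}\,ds.$$
For (c), add $\sigma^2I$ to both matrices, with $\sigma^2=|\Sigma-\Sigma'|$, and use (a). □

**LEMMA 3.3.** *Let $V$ be $\sigma$-regular and $\Gamma\sim\mathcal N(V)$. Let $W$ be centered and independent of $\Gamma$, with $|W|\le b\le\sigma/(7\sqrt p)$ and covariance $\Theta\preceq\kappa V$. Then*
$$\mathcal W_p(\Gamma+W,\mathcal N(V+\Theta))\le Cp^2\kappa b.$$

PROOF. Let $W'\sim\mathcal N(\Theta)$ be independent of $\Gamma$, and let $Y$ stand for either $W$ or $W'$. With respect to $\mu=\mathcal N(V)$, the vector $\Gamma+y$ has density
$$L_y(x)=\exp\{\langle V^{-1}y,x\rangle-\tfrac12\langle V^{-1}y,y\rangle\}.$$
Thus $\Gamma+Y$ has density $h_Y(x)=EL_Y(x)$. By Jensen's inequality, $h_Y\ge e^{-b^2/(2\sigma^2)}\ge\frac12$.

For smooth, compactly supported $f$,
$$f(\Gamma+Y)-f(\Gamma)=\int_0^\infty\langle\nabla f(\Gamma+P_sY),V^{-1}P_sY\rangle\,ds.$$
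Taking expectations, we obtain
$$\int f\,(h_Y-1)\,d\mu=\int\langle\nabla f,\psi_Y\rangle\,d\mu,\qquad\psi_Y(x)=\int_0^\infty E\big[V^{-1}P_sY\,L_{P_sY}(x)\big]\,ds. \tag{3.3}$$

Fix any $u$ with $|u|\le1$. Write $\omega=\omega(s)$, $\eta=\langle u,V^{-1}P_sY\rangle$ and $\zeta=V^{-1/2}P_sY$. Then
$$E\eta^2\le\kappa\omega^2,\qquad E\zeta^{\otimes2}\preceq\kappa I,\qquad\|\zeta\|_r\le\sqrt r\,b\omega\quad(r\ge2),$$
and $|\zeta|\le b\omega$ when $Y=W$. Lemma 3.1(d), with $g=V^{-1/2}\Gamma$, gives
$$\langle u,\psi_Y(\Gamma)\rangle=\int_0^\infty\sum_{m\ge0}\frac{I_m(M_m^Y(s))}{m!}\,ds,\qquad M_m^Y(s)=E[\eta\,\zeta^{\otimes m}].$$
The interchanges are valid in $L^p$. Indeed, $\omega$ is integrable, and $m!\ge(m/e)^m$ gives
$$p^{m/2}(m!)^{-1/2}E(|\eta||\zeta|^m)\le\sqrt\kappa\,\omega\,(\sqrt{2ep}\,b/\sigma)^m\le\sqrt\kappa\,\omega\,2^{-m}.$$

The terms with $m=0$ and $m=1$ are the same for $W$ and $W'$. Let $m\ge2$ and let $M$ be an $m$-tensor with $|M|=1$, viewed as a linear map from vectors to $(m-1)$-tensors. Then $E|M\zeta|^2\le\kappa$ and
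$$|\langle M,M_m^Y(s)\rangle|\le E\big(|\eta|\,|M\zeta|\,|\zeta|^{m-1}\big).$$
For $Y=W$, use the bound on $|\zeta|$ and the Cauchy–Schwarz inequality. For $Y=W'$, use Hölder's inequality with exponents $2,4,4$. In both cases
$$|M_m^Y(s)|\le2\kappa\omega(2\sqrt m\,b\omega)^{m-1}.$$
Put $\psi=\psi_W-\psi_{W'}$. Since $2\sqrt{ep}\,b\omega\le\frac12$, (3.2) yields
$$\|\langle u,\psi(\Gamma)\rangle\|_p\le4\kappa\int_0^\infty\omega\sum_{m\ge2}(ep)^{m/2}(2b\omega)^{m-1}ds\le Cp\kappa b\int_0^\infty\omega^2ds\le Cp^2\kappa b. \tag{3.4}$$

Now let $h_t=(1-t)h_{W'}+th_W$. By (3.3) and (3.4), Lemma 3.1(c) applies to $d\mu_t=h_t\,d\mu$ and $v_t=\psi/h_t$. It gives a coupling $(x_0,x_1)$ of $\Gamma+W'$ and $\Gamma+W$ with
$$\|[x_1-x_0]\|_p\le\int_0^1\Big(\int[\psi]^ph_t^{1-p}\,d\mu\Big)^{1/p}dt\le2\,\|[\psi(\Gamma)]\|_p.$$
The lemma follows from (3.1) and (3.4). □

**LEMMA 3.4.** *Let $W_1,\dots,W_k$ be martingale differences with $|W_j|\le b$ and conditional covariances $\Theta_j$, where $k+1\le e^p$. Let $\Sigma$ be nonnegative definite with $|\Sigma|\le kb^2$, and put $\varepsilon=\sum_jE|\Theta_j-\Sigma/k|$. Then*
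$$\mathcal W_1\Big(\sum W_j,\mathcal N(\Sigma)\Big)\le Cp^3(b+\sqrt\varepsilon).$$
*If the $W_j$ are i.i.d. and $\Sigma$ is the covariance of their sum, then $\mathcal W_p(\sum W_j,\mathcal N(\Sigma))\le Cp^3b$.*

PROOF. Put $\sigma=7\sqrt p\,b+\sqrt\varepsilon$, $V_j=(1-j/k)\Sigma+\sigma^2I$ and $\varepsilon_j=|\Theta_j-\Sigma/k|$. Each $V_j$ is $\sigma$-regular. Since $\Sigma/k\preceq\sigma^2I$, we have $(k-j+1)\Sigma/k\preceq V_j$. Therefore
$$\Theta_j\preceq\kappa_jV_j,\qquad\kappa_j=(k-j+1)^{-1}+\varepsilon_j/\sigma^2.$$

Let $Y_j=W_1+\dots+W_j+\Gamma_j$, where $\Gamma_j\sim\mathcal N(V_j)$ is independent of the filtration. Condition on the past at time $j-1$. By Lemma 3.3, the law of $W_j+\Gamma_j$ is within $Cp^2\kappa_jb$ of $\mathcal N(V_j+\Theta_j)$. By Lemma 3.2(a), the latter is within $C\sqrt p\,\varepsilon_j/\sigma$ of $\mathcal N(V_{j-1})$. Averaging over the past gives
$$\mathcal W_1(Y_j,Y_{j-1})\le Cp^2b\,E\kappa_j+C\sqrt p\,E\varepsilon_j/\sigma.$$
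In the i.i.d. case $\varepsilon_j=0$, and the same bound holds for $\mathcal W_p$.

Sum over $j$, using $\sum E\kappa_j\le2+\log k\le2p$. Removing the $\mathcal N(\sigma^2I)$ component from $Y_0$ and $Y_k$ costs at most $2e\sqrt p\,\sigma$. □

We now return to the observations and assume (2.1). Let $\xi_i=\xi(X_i)$ be centered vectors in $\mathbb H$ with $|\xi_i|\le1$. Put
$$S_{j,m}=\xi_{j+1}+\dots+\xi_{j+m},\qquad\Sigma_m=m^{-1}ES_{0,m}^{\otimes2}.$$
By Lemma 3.1(a), both $|E\langle\xi_0,\xi_j\rangle|$ and $|E\xi_0\xi_j^T|$ are at most $C\alpha(j)$. Thus $\Sigma_m$ has a limit $\Sigma_\infty$, and
$$E|S_{0,m}|^2\le Cm,\qquad|\Sigma_m-\Sigma_\infty|\le C\delta_m^2,\qquad\delta_m^2:=\sum_{j\ge1}\min(1,j/m)\,j^{-a}\le Cm^{-2\gamma}\log3m. \tag{3.5}$$

Let $\nu$ be a large integer and suppose that $6\log\nu\le p\le C\log\nu$. Put $q=\lceil p\,\nu^{1/(a+1)}\rceil$. Then
$$\nu q^{-a-1}\le p^{-2},\qquad p\le q\le\sqrt\nu. \tag{3.6}$$
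The next lemma is a vector inequality of Fuk–Nagaev type; compare Rio (2017), Chapter 6.

**LEMMA 3.5.** *There is a constant $C_0\ge1$ such that, with $B_m=C_0p(\sqrt m+q)$, the following hold.*

(a) *The event $\Omega_1=\{|S_{j,m}|\le B_m\text{ whenever }0\le j<j+m\le\nu\}$ has probability at least $1-Cp^{-2}$.*

(b) *$E(|S_{0,m}|^2-B_m^2)_+\le CmB_m^2/\nu$ for $1\le m\le\nu$.*

PROOF. We show that, for every integer $n\ge1$ and every real $x\ge1$,
$$P\big[|S_{j,m}|>C_0p(\sqrt m+x)\text{ for some }0\le j<j+m\le n\big]\le Cnx^{-a-1}+n^2e^{-p}. \tag{3.7}$$
Put $h=\lceil x\rceil$, $\eta_i=S_{(i-1)h,h}$ and $\mathcal G_i=\mathcal F_{(i-2)h}$, and let
$$\rho=\sum_{1\le i\le n/h}\Big(h^{-1}|E(\eta_i\mid\mathcal G_i)|+h^{-2}\big|E(|\eta_i|^2\mid\mathcal G_i)-E|\eta_i|^2\big|\Big).$$
Lemma 3.1(a) gives $P[\rho>1]\le E\rho\le Cnx^{-a-1}$.

The sum $S_{j,m}$ consists of at most $m/h$ of the $\eta_i$ and at most $2h$ further terms. For $i$ of fixed parity, the variables $\eta_i-E(\eta_i\mid\mathcal G_i)$ are martingale differences bounded by $2h$. On $\{\rho\le1\}$, their predictable variation is at most $Cm+h^2$, and the conditional means contribute at most $h$. Lemma 3.1(b) gives
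$$\|I[\rho\le1]S_{j,m}\|_p\le Cp(\sqrt m+x).$$
Markov's inequality and a union bound prove (3.7).

Part (a) is the case $n=\nu$, $x=q$. For (b), take $n=m$ and $x=yq$ with $y\ge1$. Since $|S_{0,m}|\le m$,
$$E(|S_{0,m}|^2-B_m^2)_+=B_m^2\int_1^\infty2y\,P[|S_{0,m}|>yB_m]\,dy\le CB_m^2mq^{-a-1}+m^4e^{-p}.$$
Now use (3.6) and $e^p\ge\nu^6$. □

Call $(n,\ell)$ *admissible* if $\nu/2\le n\le\nu$ and $1\le\ell\le n/2$. For such a pair, both $N$ and $k\ell$ are at least $\nu/4$. The bootstrap estimator of $\Sigma_\ell$ is
$$\widehat\Sigma_{n,\ell}=\frac1{N\ell}\sum_{j=0}^{N-1}(S_{j,\ell}-\bar S)^{\otimes2},\qquad\bar S=\frac1N\sum_{j=0}^{N-1}S_{j,\ell}.$$

**THEOREM 3.1.** *Outside an event of probability at most $Cp^{-2}$, all admissible pairs satisfy*
$$\mathcal W_p\big(\mathcal N(\widehat\Sigma_{n,\ell}),\mathcal N(\Sigma_\ell)\big)\le Cp^{5/2}B_\ell/\sqrt\nu.$$

PROOF. We first construct one event on which the dependence is controlled for all block lengths. Let $\lambda\le\nu$ be a power of $2$, and let $\Pi$ be the projection onto the centered ball of radius $B_\lambda$. Put $g=\max(\lambda,q)$. For $0\le m\le\lambda$ and $ig\le j<(i+1)g$, define
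$$T_{j,m}=(\Pi S_{j,m})^{\otimes2},\qquad R_{j,m}=E(T_{j,m}\mid\mathcal F_{(i-1)g})-ET_{j,m}.$$
Since $\Pi$ is a contraction, $|T_{j,m}-T_{j,m-1}|\le2\lambda$. Applying Lemma 3.1(a) to each of these $\lambda$ increments gives $E\max_m|R_{j,m}|\le C\lambda^2g^{-a}$. Let
$$\rho_\lambda=(\nu\lambda)^{-1}\sum_{j=0}^{\nu-1}\max_{m\le\lambda}|R_{j,m}|.$$
Summing over powers of $2$ and using (3.6), we get
$$\sum_\lambda E\rho_\lambda\le C\sum_\lambda\lambda\max(\lambda,q)^{-a}\le Cq^{1-a}\le\frac{Cq^2}{\nu p^2}.$$
Hence $\Omega_2=\{\rho_\lambda\le q^2/\nu\text{ for all }\lambda\}$ has probability at least $1-Cp^{-2}$.

Fix an admissible pair and choose $\lambda$ with $\ell\le\lambda<2\ell$. Put
$$\sigma=\frac{B_\lambda}{\sqrt\nu},\qquad\Sigma'=\frac{ET_{0,\ell}}\ell,\qquad V=\Sigma'+\sigma^2I,\qquad\Delta=\frac1{N\ell}\sum_{j=0}^{N-1}T_{j,\ell}-\Sigma'.$$
The matrix $V$ is nonrandom. It is $\sigma$-regular because $|\Sigma'|\le C$ and $\sigma^2\ge1/\nu$. Also $\rho_\lambda\le\sigma^2$ on $\Omega_2$. We claim that
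$$\|I[\Omega_2]\,\Delta w\|_p\le Cp\sigma\quad\text{for every nonrandom }w\text{ with }w^TVw\le1. \tag{3.8}$$

Such a $w$ has $|w|\le1/\sigma$. Write $N\ell\,\Delta w=\sum_{j<N}R_{j,\ell}w+\sum_{i\ge0}D_i$, where
$$D_i=\sum_{ig\le j<(i+1)g,\ j<N}\{T_{j,\ell}-E(T_{j,\ell}\mid\mathcal F_{(i-1)g})\}\,w.$$
On $\Omega_2$ the first sum has norm at most $\nu\lambda\sigma$. Each $D_i$ is $\mathcal F_{(i+2)g}$-measurable, so the $D_i$ form three martingale difference sequences according to $i$ modulo $3$.

Put $\beta=\min(\lambda,B_\lambda)$. Then $|T_{j,\ell}w|\le\beta^2/\sigma$ and $|T_{j,\ell}w|^2\le\beta^2w^TT_{j,\ell}w$. Moreover,
$$g\beta^2\le\lambda B_\lambda^2=\nu\lambda\sigma^2.$$
This is clear if $g=\lambda$, and otherwise $g\beta^2\le q\lambda^2\le\lambda q^2$. It follows that $|D_i|\le2\nu\lambda\sigma$ and that, on $\Omega_2$,
$$\sum_iE(|D_i|^2\mid\mathcal F_{(i-1)g})\le g\beta^2\sum_{j<N}w^T(\ell\Sigma'+R_{j,\ell})w\le g\beta^2\Big(N\ell+\frac{\nu\lambda\rho_\lambda}{\sigma^2}\Big)\le2(\nu\lambda\sigma)^2.$$
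Since $N\ell\ge\nu\lambda/8$, Lemma 3.1(b) proves (3.8).

By (3.1), Minkowski's inequality, (3.2) and (3.8),
$$\Big\|I[\Omega_2]\max_{u\in\mathcal U}\int_0^\infty\omega(s)^2|\Delta w_{s,u}|\,ds\Big\|_p\le Cp^2\sigma.$$
Apply Markov's inequality to each of the at most $\nu^2$ admissible pairs, and then Lemma 3.2(b). On $\Omega_2$, apart from an event of probability at most $\nu^2e^{-p}\le Cp^{-2}$, all pairs satisfy $\mathcal W_p(\mathcal N(V),\mathcal N(V+\Delta))\le Cp^{5/2}\sigma$. Removing the $\mathcal N(\sigma^2I)$ components gives
$$\mathcal W_p(\mathcal N(\Sigma'),\mathcal N(\Sigma'+\Delta))\le Cp^{5/2}\sigma. \tag{3.9}$$

It remains to account for truncation and centering. By Lemma 3.5(b),
$$|\Sigma'-\Sigma_\ell|\le\ell^{-1}E(|S_{0,\ell}|^2-B_\lambda^2)_+\le C\sigma^2.$$
On $\Omega_1$ no block sum is truncated, so $\Sigma'+\Delta=\widehat\Sigma_{n,\ell}+\bar S^{\otimes2}/\ell$. Also $\bar S=N^{-1}\sum_{r=0}^{\ell-1}S_{r,N}$. Hence, on $\Omega_1$,
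$$|\bar S|^2/\ell\le\ell B_N^2/N^2\le Cp^2\ell/\nu\le C\sigma^2.$$
Combining (3.9) with two applications of Lemma 3.2(c) finishes the proof, because $B_\lambda\le\sqrt2B_\ell$. □

## 4. Proofs of the main results

For Theorems 2.1 and 2.3 we may suppose that every coordinate of $X_0$ is uniform on $(0,1)$. To see this, let $F_1,\dots,F_d$ be the marginal distribution functions. Let the $U_{ir}$ be i.i.d. uniform and independent of the data, and put
$$X'_{ir}=F_r(X_{ir}-)+U_{ir}\{F_r(X_{ir})-F_r(X_{ir}-)\}.$$
These variables are uniform, and almost surely $X_{ir}\le t$ is equivalent to $X'_{ir}\le F_r(t)$ for all $t$ [Rüschendorf (2009)].

The new sequence satisfies (2.1) [Bradley (2007), Theorem 6.2]. It also inherits (2.3). Indeed, $f(X_i')$ is a function of $X_i$ plus a conditionally independent, conditionally centered error, which adds the same amount to every $\sigma_m^2$. The original processes are obtained from the new ones by composing with $t\mapsto(F_1(t_1),\dots,F_d(t_d))$, and this increases none of our distances.

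For an integer $\nu\ge3$, put
$$\tau=\frac{a-1}{2a},\qquad K=\lceil\tau^{-1}\log_2\nu\rceil,\qquad p=3dK,\qquad\Lambda=(K+1)^d.$$
Then $6\log\nu\le p\le C\log\nu$ and $2^{-K}\le\nu^{-2}$. Let $t^{[h]}$ be the point obtained by rounding the coordinates of $t\in[0,1]^d$ down to multiples of $2^{-h}$. The grid $\mathbb T$ of all points $t^{[K]}$ has at most $e^p$ elements.

Let $\phi(x)$ be the vector of indicators of all products of $d$ dyadic intervals $(i2^{-h},(i+1)2^{-h}]\subset(0,1]$, each of level $0\le h\le K$. Then $|\phi(x)|^2=\Lambda$ on $(0,1]^d$. For $t\in\mathbb T$, binary expansion writes $(0,t]$ as a disjoint union of at most $\Lambda$ such boxes. So, with
$$\xi_i=\{\phi(X_i)-E\phi(X_i)\}/(2\sqrt\Lambda),$$
there are vectors $u_t$ such that
$$I[X_i\le t]-F(t)=2\Lambda\langle u_t,\xi_i\rangle,\qquad|u_t|\le1,\quad|\xi_i|\le1,\quad t\in\mathbb T. \tag{4.1}$$
We use Section 3 with these $\xi_i$ and with $\mathcal U=\{u_t:t\in\mathbb T\}$. The discretization error of a function $x$ is $\operatorname{osc}(x)=\sup_t|x(t)-x(t^{[K]})|$.

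**LEMMA 4.1.**

(a) *For $1\le m\le\infty$, $G_m$ has a continuous version, and $\|\operatorname{osc}(G_m)\|_p\le C\sqrt p/\nu$ for all $\nu\ge3$.*

(b) *Let $\nu$ be large. Outside an event of probability at most $Cp^{-2}$, all admissible pairs satisfy $\{E^*\operatorname{osc}(Z^*_{n,\ell})^p\}^{1/p}\le Cpq/\sqrt\nu$.*

(c) *For large $\nu$, $E\operatorname{osc}(Z_\nu)\le Cq/\sqrt\nu$.*

PROOF. (a) For $f=I[\cdot\le t]-I[\cdot\le s]$ we have $|\operatorname{Cov}(f(X_0),f(X_j))|\le C\min\{|t-s|,\alpha(j)\}$. Summing over $j$ gives
$$\operatorname{Var}\{G_m(t)-G_m(s)\}\le C|t-s|^{2\tau},$$
so a continuous version exists. For $h\ge K$ there are at most $e^{3dh}$ increments $G_m(t^{[h+1]})-G_m(t^{[h]})$. By (3.1) with $3dh$ in place of $p$, their maximum has $L^p$ norm at most $C\sqrt h\,2^{-\tau h}$. Now sum over $h\ge K$.

(b) A *slab* is a set obtained by restricting one coordinate to a dyadic interval of length $2^{-K}$. Let $M$ be the largest number of the points $X_1,\dots,X_\nu$ in one slab. Apply Lemma 3.1(a) to the unit vector of slab indicators in a given direction. This shows that $X_0$ and $X_j$ share a slab in that direction with probability at most $2^{-K}+C\alpha(j)$.

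Let $Q$ count the ordered pairs $1\le i,j\le\nu$ with $|i-j|>q$ for which $X_i$ and $X_j$ share a slab. By (3.6),
$$EQ\le C(1+\nu q^{1-a})\le Cq^2/p^2.$$
Since $Q\ge M(M-3q)$, we have $M\le3q+\sqrt Q$. Therefore $EM\le Cq$ and $P[M>4q]\le Cp^{-2}$.

Let $m_i$ be the number of selected blocks that contain the index $i$. Then
$$Z^*_{n,\ell}(t)=(k\ell)^{-1/2}\sum_{i=1}^n(m_i-E^*m_i)I[X_i\le t],$$
so $\operatorname{osc}(Z^*_{n,\ell})\le2dM\nu^{-1/2}\max_i|m_i-E^*m_i|$. Each $m_i$ is binomial with mean at most $k\ell/N\le2$, so its $L^p$ norm is at most $Cp$. The argument of (3.1) completes the proof of (b).

(c) This follows from $\operatorname{osc}(Z_\nu)\le d(M+\nu2^{-K})/\sqrt\nu$. □

**PROOF OF THEOREM 2.1(a).** Let $\nu$ be large and $(n,\ell)$ admissible. By (4.1), for $t\in\mathbb T$,
$$Z^*_{n,\ell}(t)=2\Lambda\Big\langle u_t,\sum_{i=1}^kW_i\Big\rangle,\qquad W_i=(k\ell)^{-1/2}(S_{J_i,\ell}-\bar S).$$
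In the same way, the restriction of $G_\ell$ to $\mathbb T$ is the image of $\mathcal N(\Sigma_\ell)$.

Given the data, the $W_i$ are i.i.d. and centered, and their sum has covariance $\widehat\Sigma_{n,\ell}$. On $\Omega_1$ they are bounded by $4B_\ell/\sqrt\nu$. Combine Lemma 3.4, Theorem 3.1 and Lemma 4.1. Outside an event of probability at most $Cp^{-2}$, all admissible pairs satisfy
$$\mathcal W_p(Z^*_{n,\ell},G_\ell)\le C\Lambda p^3B_\ell/\sqrt\nu\le C(\log n)^{d+5}\big(\sqrt{\ell/n}+n^{-\theta}\big). \tag{4.2}$$
By (2.2), the same bound holds for $\pi$, and it clearly holds for $\mathcal W_1$. For $\nu=2^i$ the exceptional probabilities are $O(i^{-2})$. By the Borel–Cantelli lemma, these bounds hold almost surely for all large $n$ and all $\ell\le n/2$.

To compare $G_\ell$ with $Z$, use instead the grid and the value of $p$ that belong to $\nu=3\ell$. Lemma 4.1(a), Lemma 3.2(c) and (3.5) give
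$$\mathcal W_p(G_\ell,Z)\le C\sqrt p/\ell+C\Lambda\sqrt p\,\delta_\ell\le C\ell^{-\gamma}(\log3\ell)^{d+1}. \tag{4.3}$$
Since $e^{-p}\le1/\ell$, this bound also passes to $\pi$ and $\mathcal W_1$. The triangle inequality completes the proof. □

**PROOF OF THEOREM 2.1(b).** We have $r_{n,\ell}\ge n^{-1/4}+n^{-\theta}$ for every $\ell$. By part (a), it suffices to show that, for large $n$,
$$\mathcal W_1(Z_n,Z)\le C(\log n)^{d+5}(n^{-1/4}+n^{-\theta}). \tag{4.4}$$

Take $\nu=n$, $m=\lceil\sqrt n\rceil$ and $k=\lfloor n/m\rfloor$, and write $E_j=E(\cdot\mid\mathcal F_{jm})$. Let $\eta_j=S_{(j-1)m,m}$, let $\eta_j'$ be its projection onto the centered ball of radius $B_m$, and let $\eta_j''=\eta_j-\eta_j'$. Lemma 3.5(b) gives
$$E|\eta_j''|^2+E|\eta_j^{\otimes2}-(\eta_j')^{\otimes2}|\le CmB_m^2/n. \tag{4.5}$$

Let $1\le i\le i'$. Lemma 3.1(a) gives $E(|E_0\xi_i||E_0\xi_{i'}|)\le C\alpha(i')$ and
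$$E|E_0(\xi_i\xi_{i'}^T)-E(\xi_i\xi_{i'}^T)|\le C\min\{\alpha(i),\alpha(i'-i)\}.$$
The bound by $\alpha(i'-i)$ comes from conditioning first on $\mathcal F_i$. Summing over $i,i'\le m$, we obtain
$$E|E_{j-1}\eta_j|^2+E|E_{j-1}(\eta_j^{\otimes2})-m\Sigma_m|\le C\sum_{i\le m}i\alpha(i)\le Cm\delta_m^2. \tag{4.6}$$

Apply Lemma 3.4 to $W_j=n^{-1/2}(\eta_j'-E_{j-1}\eta_j')$, with $b=2B_m/\sqrt n$ and $\Sigma=(km/n)\Sigma_m$. Here $|\Sigma|\le C\le kb^2$ for large $n$, and
$$n\Theta_j=E_{j-1}\{(\eta_j')^{\otimes2}\}-(E_{j-1}\eta_j')^{\otimes2}.$$
So (4.5) and (4.6) give $\varepsilon\le C(b^2+\delta_m^2)$. Also $|\Sigma-\Sigma_\infty|\le C(b^2+\delta_m^2)$. With Lemma 3.2(c), we conclude that
$$\mathcal W_1\Big(\sum W_j,\mathcal N(\Sigma_\infty)\Big)\le Cp^3(b+\delta_m).$$

The remainder is
$$S_{0,n}-\sqrt n\sum_jW_j=S_{km,n-km}+\sum_j(\eta_j''-E_{j-1}\eta_j'')+\sum_j(E_{j-1}\eta_j-E_{j-2}\eta_j)+\sum_jE_{j-2}\eta_j.$$
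The two middle sums have orthogonal terms. By (3.5), (4.5), (4.6) and Lemma 3.1(a), the four terms have $L^1$ norms at most $C\sqrt m$, $CB_m$, $C\sqrt n\,\delta_m$ and $Cnm^{-a}\le Cq$, respectively.

Therefore (4.1) and Lemma 4.1 give $\mathcal W_1(Z_n,Z)\le C\Lambda p^3(b+\delta_m)$. Since $\gamma/2\ge\min(1/4,\theta)$, this implies (4.4). □

**PROOF OF THEOREM 2.2.** Take three independent i.i.d. sequences. The $\epsilon_i$ are uniform on $\{0,1\}$, the $U_i$ are uniform on $(0,1)$, and the $L_i$ are positive integers with $P[L_i\ge x]=x^{-a-1}$ for $x=1,2,\dots$. Put
$$Y_i=\max\{L_j:j\le i<j+L_j\},\qquad X_i=2\epsilon_i+\epsilon_{i-1}+\frac1{Y_i+U_i}.$$
The $Y_i$ are finite almost surely, and $\{X_i\}$ is stationary with a continuous marginal distribution. Rare long sojourns are also the mechanism of the counterexamples of Doukhan, Massart and Rio (1994).

Let $m\ge2$. The event that $j+L_j>m$ for some $j\le0$ has probability at most $m^{-a}$. Outside it, $(X_i,\ i\ge m)$ agrees with a function of the variables with positive index. Hence (2.1) holds with $A=2$.

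Say that $Z^*=Z^*_{n,\ell}$ and $Z$ are *$y$-separated* if every coupling has $P[\|Z^*-Z\|>cy]\ge c$. For $y\le1$, this bounds both distances below by a constant multiple of $y$. We prove separation, each time with probability at least $1/2$, at the three scales
$$y_1=(k\log n)^{-1/2},\qquad y_2=\ell^{-1/2},\qquad y_3=\max\{\ell^{-(a-1)/2},n^{-\theta}\}.$$
The theorem follows by using the largest of them.

*The scale $y_1$.* We use the link between small balls and quantization [Dereich, Fehringer, Matoussi and Scheutzow (2003)]. For $0\le v\le1$, put
$$\Phi x(v)=(1-v)x(1)+vx(1/2)-x(1/(1+v)),$$
so that $\|\Phi x\|\le2\|x\|$. The map $\Phi$ sends $I[X_i\le\cdot]$ to
$$I[\epsilon_i=\epsilon_{i-1}=0,\ Y_i=1]\,(I[U_i<v]-v).$$
These variables are uncorrelated for different $i$, and $P[Y_0=1]=\prod_{j\ge0}P[L_0\le\max(1,j)]>0$. Thus $\Phi Z$ is a nonzero multiple of a Brownian bridge.

By Anderson's inequality and Kolmogorov's formula for the supremum of the bridge, $P[\|Z-z\|\le y]\le Ce^{-c/y^2}$ for every fixed path $z$. Given the data, $Z^*$ takes at most $n^k$ values. So in any coupling
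$$P[\|Z^*-Z\|\le y]\le Cn^ke^{-c/y^2}.$$
This is at most $1/2$ when $y$ is a small enough multiple of $y_1$.

*The scale $y_2$.* The functional $\Psi x=x(3)-2x(2)+x(1)$ sends $I[X_i\le\cdot]$ to $\epsilon_i-\epsilon_{i-1}$. Hence $\Psi Z=0$, while
$$\Psi Z^*=(k\ell)^{-1/2}\sum_{i=1}^k(z_{J_i}-E^*z_{J_i}),\qquad z_j=\epsilon_{j+\ell}-\epsilon_j.$$
Each $z_j$ has mean $0$ and variance $1/2$, and $z_j$ and $z_{j'}$ are independent unless $|j-j'|\in\{0,\ell\}$. By Chebyshev's inequality, the conditional variance of $z_{J_1}$ is at least $1/4$ with probability at least $1-C/n$.

On that event, $E^*(\Psi Z^*)^2\ge1/(4\ell)$ and $E^*(\Psi Z^*)^4\le C/\ell^2$. The Paley–Zygmund inequality gives $P^*[|\Psi Z^*|>cy_2]\ge c$, which proves separation.

*The scale $y_3$.* Put $h=\lceil C_1\min(\ell,n^{1/(a+1)})\rceil$, with $C_1$ to be chosen large. The other constants below do not depend on $C_1$. The functional
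$$\Psi_hx=\sum_{r=0}^3\{x(r+1/h)-x(r)\}$$
satisfies $|\Psi_hx|\le8\|x\|$ and sends $I[X_i\le\cdot]$ to $f_i=I[Y_i\ge h]$. We have
$$Ef_0\le\sum_{j\ge0}P[L_0\ge\max(h,j+1)]\le Ch^{-a}.$$
If $L_j\ge h$ for some $-h/2<j\le0$, then $f_i=1$ for all $0\le i\le h/2$. Thus $Ef_0f_i\ge ch^{-a}$ for these $i$.

The $f_i$ are nondecreasing functions of the independent variables $L_j$, so all their covariances are nonnegative by Harris's inequality. For large $C_1$, therefore,
$$v:=\operatorname{Var}\Psi_hZ=\sum_{i\in\mathbb Z}\operatorname{Cov}(f_0,f_i)\ge ch^{1-a}.$$

If $\ell\le n^{1/(a+1)}$, then
$$E\,E^*(\Psi_hZ^*)^2\le\ell^{-1}E(f_1+\dots+f_\ell)^2\le\ell\,Ef_0\le Cv/C_1.$$
If $\ell>n^{1/(a+1)}$, then $\Psi_hZ^*=0$ unless $f_i=1$ for some $1\le i\le n$. For large $C_1$, the probability of this exception is at most
$$Ef_0+nh^{-a-1}\le1/2. \tag{4.7}$$

In either case, a large $C_1$ ensures that $E^*(\Psi_hZ^*)^2\le v/100$ with probability at least $1/2$. On that event $P^*[|\Psi_hZ^*|\ge\sqrt v/2]\le0.04$, whereas $P[|\Psi_hZ|\ge\sqrt v]\ge0.3$. Since $\sqrt v$ is at least a constant multiple of $y_3$, separation follows. □

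**PROOF OF THEOREM 2.3.** Only (4.3) has to be changed. Put $\Delta=\Sigma_\ell-\Sigma_\infty$ and $V=\Sigma_\infty+\ell^{-2}I$. Condition (2.3), applied to linear functions of $\xi_0$, shows that the eigenvalues of $V^{-1/2}\Delta V^{-1/2}$ lie in $[-A'/\ell,A'/\ell]$. Hence
$$|V^{-1/2}\Delta u|\le A'\ell^{-1}|V^{1/2}u|\le CA'/\ell,\qquad u\in\mathcal U.$$
Lemma 3.2(a) gives $\mathcal W_p(\mathcal N(\Sigma_\ell),\mathcal N(\Sigma_\infty))\le C(1+A')\sqrt p/\ell$. So (4.3) holds with $(1+A')/\ell$ in place of $\delta_\ell$ and of $\ell^{-\gamma}$. □

**REMARK 4.1.** Let $\{X_i\}$ be a stationary Markov chain whose transition operator $T$ has norm $\varrho<1$ on the centered functions in $L^2(F)$. Then $\alpha(j)\le\varrho^j$, so (2.1) holds for every $a$. For centered $f$ and $g=(I-T)^{-1}f$,
$$\sigma_\infty^2(f)=\|g\|_2^2-\|Tg\|_2^2\ge\frac{1-\varrho}{1+\varrho}\|f\|_2^2,\qquad|\sigma_m^2(f)-\sigma_\infty^2(f)|\le\frac2m\sum_{j\ge1}j\varrho^j\,\|f\|_2^2.$$
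Thus (2.3) holds as well.

**REMARK 4.2.** No estimator of the law of $Z$ can avoid the term $n^{-\theta}$ uniformly over the real sequences satisfying (2.1) with $A=2$. In the example above, take $h=\lceil C_1n^{1/(a+1)}\rceil$ and replace each $L_j$ by $\min(L_j,h-1)$. The new sequence obeys the same mixing bound, and its limit $Z'$ has $\Psi_hZ'=0$. Hence $\pi(Z,Z')\ge cn^{-\theta}$.

By (4.7), the two samples coincide with probability at least $1/2$. So any estimator has error at least $cn^{-\theta}/2$, with probability at least $1/4$, for one of the two sequences. The constants in (4.2) and (4.3) are uniform over this class. For $1<a\le3$, the bootstrap with $\ell\asymp\sqrt n$ is therefore minimax optimal up to logarithms.

**REMARK 4.3.** Let $\Phi$ be a real functional with Lipschitz constant $1$ for the supremum norm, such as the Kolmogorov–Smirnov statistic. If $\Phi(Z)$ has a density bounded by $b$, the definition of $\pi$ gives
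$$\sup_x\big|P^*[\Phi(Z^*_{n,\ell})\le x]-P[\Phi(Z)\le x]\big|\le(1+b)\,\pi(Z^*_{n,\ell},Z).$$
Theorems 2.1(a) and 2.3 thus bound the error of bootstrap distribution functions. Theorem 2.2 concerns the whole process, and a particular functional may be approximated faster. We have not tried to optimize the powers of the logarithms.
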